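# A Unit-Cube Barrier for Identity-Weight Lyapunov Certificates from Monomial Quadratization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Zardini estimate regions of attraction of polynomial systems from ellipsoids of a monomial quadratization, with the Lyapunov weight fixed to the identity. We study how far such certificates can be improved by using larger lifts, arbitrary off-manifold extensions, and the exact cubic growth in place of its spectral-norm bound.

For an equilibrium at the origin with Hurwitz Jacobian, let $\Omega$ be the set of states that converge to it without leaving $(-1,1)^n$. We construct extensions on the full monomial lifts whose spectral-norm certificates cover any compact subset of $\Omega$. Conversely, if some segment in $\Omega$ ends at a point outside the region of attraction, the best certified volume on these lifts converges to $\operatorname{vol}\Omega$ as the degree grows, even with the exact cubic growth. On the relay benchmark of Cai and Zardini, the limit is exactly $2^n$.

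A second obstruction holds for all lifts by distinct monomials at once. Multiplying any such vector field by $1+M^2\|x\|^2$ changes neither its orbits nor its Lyapunov functions. For large $M$, however, it limits every certified coordinate segment centered at the origin to half-length $1+O(\log M/M)$. For $\dot x=-x-M^2x^3$ we show that this bound is sharp up to the logarithm, although the certifiable radius is unbounded at $M=1$.

**Key words.** polynomial systems, quadratization, region of attraction, converse Lyapunov theorems, Remez inequality

## 1. Introduction

An asymptotically stable equilibrium attracts an open set of states, its region of attraction (ROA), and a Lyapunov certificate identifies part of that set. For polynomial systems, one source of certificates is quadratization. Monomials of the state are adjoined until the dynamics become quadratic, and an invariant ellipsoid of the quadratic system is pulled back to the original coordinates. We ask how much of the ROA these ellipsoids can reach when their Lyapunov weight is the identity and the other choices are free.

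Much is known about the corresponding question for general polynomial Lyapunov functions. They can fail to exist globally [1], but under exponential stability they exist on bounded regions [10]. Jones and Peet [7] give sum-of-squares (SOS) programs whose estimates converge in volume to a bounded ROA. Zhao, Zhao, and Gan [12] show that the necessary degree can be exponential in the ratio of the Lipschitz constant to the decay rate. In the regional results, a sufficiently high degree always succeeds.

Ellipsoidal certificates for quadratic systems were developed by Tesi, Villoresi, and Genesio [11] and by Kramer [8]. Cai and Pogudin [4] showed that a quadratization can be made stable by changing its dynamics off the lifting manifold. Cai and Zardini [5] combine these ideas by optimizing diagonal stabilizer gains together with the matrix representation of the quadratic term, for a fixed lift and the weight $Q=I$. For $\dot x=-x-x^3$, their certified sets grow without bound [5, Ex. 3.11]. They propose three relaxations: all admissible extensions, a tighter bound on the cubic growth, and a variable weight [5, §6]. We allow the first two in full, and we also vary the lift.

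**Contributions and organization.** Throughout, the Jacobian at the origin is Hurwitz and lifts consist of distinct monomials. Let $\Omega$ be the part of the ROA whose trajectories stay in $(-1,1)^n$.

1. Every compact subset of $\Omega$ has an identity-weight spectral-norm certificate on all full lifts of sufficiently high order (Theorem 4.2).
2. If a segment in $\Omega$ ends outside the ROA, the optimal certified volume on the full lifts converges to $\operatorname{vol}\Omega$. The spectral-norm bound and the exact cubic growth give the same limit (Theorem 5.2).
3. For every system and every $R>1$, there is a polynomial change of time after which no identity-weight certificate, on any monomial lift, contains the segment from $-Re_1$ to $Re_1$ (Theorem 5.3).

Unlike the lower bound of [12], the third obstruction cannot be overcome by raising the degree. It also applies to systems that have a global quadratic Lyapunov function.

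Section 2 fixes the setting, and Section 3 compares each certificate with a cost function. Sections 4 and 5 give the construction and the obstructions, and Section 6 applies them to examples. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean (or Hermitian) norm of a vector and the spectral norm of a matrix. The standard basis vectors are $e_j$, and $\mathrm i$ is the imaginary unit. For a polynomial $f$, $\|f\|_1$ is the sum of the absolute values of its coefficients. We put
$$\mathcal C=[-1,1]^n,\qquad \Pi(x)=\prod_{j=1}^n(1-x_j^2).$$

### 2.2. Polynomial systems and confined trajectories

Consider $\dot x=p(x)$ on $\mathbb R^n$, where $p$ is polynomial of degree $d$, $p(0)=0$, and the Jacobian at $0$ is Hurwitz. Denote the flow by $\varphi_t$, the ROA by $\mathcal R$, and the Lie derivative by $\mathcal Lf=\nabla f\cdot p$. The peak
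$$\operatorname{pk}(x)=\max_{t\ge0}\|\varphi_t(x)\|_\infty$$
is continuous on $\mathcal R$, because attraction is locally uniform. The *confined region* is the open set
$$\Omega=\{x\in\mathcal R:\operatorname{pk}(x)<1\}.$$

### 2.3. Monomial lifts and ellipsoidal certificates

**Definition 2.1** (lifts and extensions). A *monomial lift* is a vector $\Phi$ of $N$ distinct nonconstant monomials $x^\alpha$, beginning with $x_1,\dots,x_n$. It has *order* $D$ if it contains $x_1^D,\dots,x_n^D$ and no exponent exceeds $D$. The *full lift* $\Phi_D$ contains every $x^\alpha$ with $0\ne\alpha\in\{0,\dots,D\}^n$.

A *dissipative extension* on $\Phi$ is a field $F(w)=Aw+H(w\otimes w)$ on $\mathbb R^N$ such that $A$ is Hurwitz and $F(\Phi(x))=\mathcal L\Phi(x)$ for all $x$.

These are the Hurwitz members of the admissible extension space of [5, Def. 2.4]. They include all feasible choices of reference extension, stabilizer factorization, and gain. A general monomial lift need not have an order; the minimal lifts of [3] are allowed, for example.

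Given $F$, let $P\succ0$ solve $A^\top P+PA=-I$, and put
$$V(x)=\Phi(x)^\top P\Phi(x),\qquad c(w)=2w^\top PH(w\otimes w),\qquad \beta=\sup_{w\ne0}\frac{|c(w)|}{\sqrt{w^\top Pw}\,\|w\|^2}.$$
We then have the polynomial identity
$$\mathcal LV=-\Phi^\top\Phi+c(\Phi).\tag{2.1}$$

The matrix $H$ is not determined by $F$. A *representation* is a choice of matrices $H_i$ with $H(w\otimes w)=\sum_iw_iH_iw$. Let $G$ be the vertical stack of the blocks $G_i=H_i^\top P+PH_i$, and put $J=(P^{-1/2}\otimes I)G$. Define
$$S_J=\{x:\|J\|^2V(x)<1\},\qquad S(F)=\{x:\beta^2V(x)<1\}.$$

By [5, Props. 2.7 and 3.5, §3.2], $\beta\le\|J\|$, both sets are positively invariant, and
$$S_J\subseteq S(F)\subseteq\mathcal R.$$
Moreover, $1/\beta$ is the supremal radius of a lifted ellipsoid on which $w^\top Pw$ strictly decreases away from the origin. The method of [5] returns closed subsets of $S_J$, and no sharper estimate of the cubic term can give more than $S(F)$. We prove the positive results for $S_J$ and the negative results for $S(F)$.

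### 2.4. Three facts about polynomials

**(B)** (Bernstein; see [6, Ch. 4].) If a univariate complex polynomial $f$ of degree at most $q$ satisfies $|f|\le1$ on $[-1,1]$, then
$$|f(\zeta)|\le\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^q\le e^{q|\zeta|}\qquad(\zeta\in\mathbb C).$$
Pairing with unit vectors gives the same bound for vector-valued polynomials.

**(R)** (Remez inequality of Brudnyi and Ganzburg [2].) If $B\subset\mathbb R^k$ is a convex body, $X\subseteq B$ has positive measure, and $\deg f\le q$, then
$$\sup_B|f|\le\Big(\frac{4k\operatorname{vol}B}{\operatorname{vol}X}\Big)^q\sup_X|f|.$$

**(LN)** (Lasserre and Netzer [9, Cor. 3.3].) If a polynomial $g$ is nonnegative on $\mathcal C$ and $\varepsilon>0$, then $g+\varepsilon(1+\sum_ix_i^{2r})$ is SOS for all sufficiently large $r$.

## 3. Problem formulation

**Problem 3.1** (best identity-weight certificates). Let $\mathcal V_D$ and $\mathcal V_D^J$ be the suprema of $\operatorname{vol}S(F)$ and $\operatorname{vol}S_J$ over all dissipative extensions on $\Phi_D$ and all representations. Let $R(p)$ be the supremum of all $R$ such that
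$$\{te_1:|t|\le R\}\subset S(F)$$
for some dissipative extension on some monomial lift. Find the limits of $\mathcal V_D$ and $\mathcal V_D^J$, and bound $R(p)$.

Our analysis uses two functions that do not depend on the extension. The *cost* of a lift is
$$U(x)=\int_0^\infty\|\Phi(\varphi_tx)\|^2\,dt\qquad(x\in\mathcal R).$$
In the open cube, the squares of all nonconstant monomials sum to $1/\Pi-1$. Hence every lift satisfies
$$U(x)\le U_\infty(x):=\int_0^\infty\Big(\frac1{\Pi(\varphi_tx)}-1\Big)dt\qquad(x\in\Omega).$$

**Lemma 3.2** (limiting cost). *The function $U_\infty$ is smooth on $\Omega$, satisfies $\mathcal LU_\infty=1-1/\Pi$, and is bounded below by a positive multiple of $\|x\|^2$. Its sublevel sets are compact subsets of $\Omega$.*

*Proof.* See Appendix A. ∎

The next lemma compares every certificate with a function of Zubov type [13].

**Lemma 3.3** (comparison with the cost). *For any dissipative extension, $v=\beta^2V$ satisfies*
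$$1-e^{-\beta^2U/2}\le\min\{v,1\}\le2\beta^2U\qquad\text{on }\mathcal R.\tag{3.1}$$
*Let $B\ni0$ be a convex body in a $k$-dimensional subspace on which $\deg v\le q$. If $U\ge L$ on a measurable set $X\subseteq B\cap S(F)$, then*
$$\operatorname{vol}_kX\le4k\operatorname{vol}_k(B)\,e^{-\beta^2L/(2q)}.\tag{3.2}$$

*Proof.* By (2.1), $|\mathcal Lv+\beta^2\|\Phi\|^2|\le\sqrt v\,\beta^2\|\Phi\|^2$. Since $1-\sqrt v\ge(1-v)/2$, on $S(F)$ we have
$$\tfrac12(1-v)\beta^2\|\Phi\|^2\le-\mathcal Lv\le2\beta^2\|\Phi\|^2.$$
Integrating $\mathcal L\log(1-v)$ and $\mathcal Lv$ along a trajectory gives (3.1) on $S(F)$.

Outside $S(F)$, the first inequality is trivial. The second follows because the trajectory later passes through points of $S(F)$ with $v$ arbitrarily close to $1$, while $U$ decreases.

For (3.2), apply (R) to $1-v$. This polynomial equals $1$ at the origin and lies between $0$ and $e^{-\beta^2L/2}$ on $X$. ∎

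Outside the cube, the cost grows exponentially with the degree of the lift.

**Lemma 3.4** (growth of the cost). *Put $\Lambda=2^d\max_i\|p_i\|_1$. If $\Phi$ contains $x_i^D$, and $x\in\mathcal R$ has $|x_i|=\|x\|_\infty=s\ge1/2$, then*
$$U(x)\ge\frac{s^{2D+1-d}}{8\Lambda D}.$$

*Proof.* For $\|y\|_\infty\le2s$ we have $\|p(y)\|_\infty\le\Lambda s^d$. Up to time $s^{1-d}/(2\Lambda D)$, each coordinate therefore moves by at most $s/(2D)$. During this time, $\|\Phi\|^2\ge s^{2D}(1-\frac1{2D})^{2D}\ge s^{2D}/4$. ∎

## 4. Certifying the confined region

We first reduce the design of an extension and a representation to one identity in the original variables.

**Proposition 4.1** (realization). *Let $D\ge d$ and $\gamma>0$. Let $u_1,\dots,u_s$ be linear combinations of the entries of $\Phi_D$ whose span contains $x_1,\dots,x_n$, and put $W=\sum_ju_j^2$. Suppose that symmetric matrices $T_j$ satisfy*
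$$\mathcal LW+\|\Phi_D\|^2=\sum_ju_j\,\Phi_D^\top T_j\Phi_D,\qquad\sum_j\|T_j\|^2<\gamma^2.\tag{4.1}$$
*Then, for all sufficiently small $\xi>0$, there are a dissipative extension on $\Phi_D$ and a representation with $\|J\|<\gamma$ and*
$$V=W+\xi\big(\|\Phi_D\|^2-\|x\|^2\big).$$

*Proof.* See Appendix B.2. ∎

**Theorem 4.2** (attainment). *Let $K\subset\Omega$ be compact and let $\gamma>0$. For every sufficiently large $D$, there are a dissipative extension on $\Phi_D$ and a representation such that*
$$\|J\|<\gamma,\qquad V<U_\infty+1\ \text{ on }K.$$
*In particular, $K\subset S_J$ if $\gamma^2(1+\max_KU_\infty)\le1$.*

*Proof.* See Appendix B.4. ∎

The construction truncates $U_\infty$, approximates it by a polynomial, and makes the result SOS by a small perturbation of degree $2D$, using (LN). Differentiating that perturbation produces a factor $D$. A monomial with an exponent near $D$ has on the order of $D$ factorizations into lifted variables, and averaging over them cancels this factor.

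Since $\gamma$ is arbitrary, the threshold $1/\|J\|$ is unbounded over lifts and extensions for every system, even when $\mathcal R$ is bounded. It therefore cannot be used to compare certified volumes across lifts.

**Corollary 4.3** (change of units). *Let $K\subset\mathcal R$ be compact and let $s>\max_K\operatorname{pk}$. In the coordinates $x/s$, the set $K$ has an identity-weight spectral-norm certificate on every full lift of sufficiently high order.*

*Proof.* The set $K/s$ lies in the confined region of the rescaled system. ∎

In the original coordinates, this amounts to the weight $Q=\operatorname{diag}(s^{-2|\alpha|})$. The obstructions below are thus caused by the identity weight, and one scalar parameter removes them.

## 5. Obstructions beyond the unit cube

### 5.1. The limiting certified volume

**Assumption 5.1** (accessible boundary). There are $y\in\Omega$ and $z\notin\mathcal R$ such that the half-open segment $[y,z)$ lies in $\Omega$.

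**Theorem 5.2** (exact limit). *Under Assumption 5.1,*
$$\sup_F\operatorname{vol}\big(S(F)\setminus\Omega\big)\longrightarrow0\qquad(D\to\infty),$$
*where $F$ ranges over all dissipative extensions on all lifts of order $D$. Consequently,*
$$\lim_{D\to\infty}\mathcal V_D^J=\lim_{D\to\infty}\mathcal V_D=\operatorname{vol}\Omega\le2^n.$$

*Proof.* See Appendix C.1. ∎

The point $z$ prevents $\beta$ from decaying exponentially in $D$. Lemma 3.4 and (3.2) then leave almost no volume for trajectories that exit the cube. Some assumption is needed: $\dot x=-x$ has linear extensions, for which $\beta=0$ and $S(F)=\mathbb R$.

### 5.2. A bound for all monomial lifts

Complex equilibria give an obstruction that needs no assumption on the boundary of the ROA or on the order of the lift. For $M>0$, define
$$p_M(x)=(1+M^2x^\top x)\,p(x).$$
The fields $p$ and $p_M$ have the same real orbits, the same Jacobian at the origin, and the same Lyapunov functions. They also share $\mathcal R$ and $\Omega$.

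**Theorem 5.3** (uniform barrier). *There are constants $C$ and $M_0$, depending only on $p$, such that*
$$R(p_M)\le1+C\,\frac{\log M}{M}\qquad(M\ge M_0).$$

*Proof.* See Appendix C.2. ∎

The constant $1$ is sharp in every dimension. Take $p(x)=-x$, so that $\mathcal R=\mathbb R^n$ and $\Omega=(-1,1)^n$. For $s<1$, Theorem 4.2 certifies $[-s,s]^n$ for every $M$. For $s>1$ and large $M$, Theorem 5.3 shows that no lift and no extension does so.

## 6. Examples

### 6.1. A scalar cubic

The following systems differ only in the unit of $x$. The case $M=1$ is [5, Ex. 3.11], where the certifiable radius is unbounded.

**Proposition 6.1.** *For $p_M(x)=-x-M^2x^3$ and every $M\ge2$,*
$$1+\frac1{2M}\le R(p_M)\le1+C\,\frac{\log M}{M},$$
*where $C$ is an absolute constant. The lower bound is achieved by spectral-norm certificates.*

*Proof.* See Appendix C.3. ∎

### 6.2. A globally stable planar cubic

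**Corollary 6.2.** *For every $\varepsilon>0$, there is a planar cubic system with the following two properties. The quadratic Lyapunov function of its linearization proves global asymptotic stability. No set $S(F)$, on any monomial lift, contains the closed disc of radius $\varepsilon$ about the origin.*

*Proof.* Put $a=2e^{\pi/2}/\varepsilon$ and $p(x)=(-x_1+ax_2,\,-x_1/a-x_2)$. At time $\pi/2$, the flow of $p$ maps $(0,t)$ to $(2t/\varepsilon,0)$. Any positively invariant set of $p_M$ that contains the disc therefore contains $\{te_1:|t|\le2\}$. Theorem 5.3 excludes this for $S(F)$ when $M$ is large. Every quadratic Lyapunov function of $p$ is a global Lyapunov function of $p_M$. ∎

### 6.3. The relay benchmark

For $n\ge2$, odd $\ell\ge3$, and $a_i>0$, the relay systems of [5] are
$$\dot x_i=a_i(-x_i+x_{i+1})\quad(i<n),\qquad\dot x_n=a_n(-x_n+x_1^\ell).$$
Each cube $[-s,s]^n$ with $s<1$ is positively invariant. Moreover,
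$$\mathcal L\sum_i\frac{x_i^2}{a_i}=-\sum_{i<n}(x_i-x_{i+1})^2-(x_n-x_1^\ell)^2-(x_1^2-x_1^{2\ell})$$
is negative there, except at the origin. Hence $\Omega=(-1,1)^n$.

The equilibrium $z=(1,\dots,1)$ verifies Assumption 5.1 with $y=0$, so both optimal volumes converge to $2^n$. The ROA has strictly larger volume, since it is open and contains $e_1$, whose trajectory immediately enters $\Omega$.

### 6.4. Larger lifts can be worse

Consider $\dot x_1=-x_1+x_1^2$, $\dot x_2=-kx_2$ with $k>0$. Without auxiliary variables, $P=\operatorname{diag}(\frac12,\frac1{2k})$ and the natural representation has $\|J\|=\sqrt2$. This certifies the ellipse $x_1^2+x_2^2/k<1$, of area $\pi\sqrt k$.

Here $\Omega=(-1,1)^2$, and Assumption 5.1 holds with $z=e_1$. The best area on the full lifts therefore tends to $4$, whatever the value of $k$.

## 7. Conclusion and Future Work

With the identity weight, free extensions on large full lifts certify every compact set whose trajectories converge inside the open unit cube. Under Assumption 5.1, this region gives the exact limiting volume, and a tighter bound on the cubic growth does not change the limit. After a change of time, the cube restricts the certified centered coordinate segments for all monomial lifts. Scaling the state removes both restrictions.

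Several questions remain. Theorem 4.2 gives no bound on $D$, and we do not claim that diagonal stabilizer gains on a prescribed reference extension attain it. For $n\ge2$, Theorem 5.3 bounds coordinate segments only, so lifts dominated by mixed monomials may certify more in other directions. Finally, a logarithmic gap remains in Proposition 6.1.

## Appendix A. The limiting cost

*Proof of Lemma 3.2.* Put $\kappa=1/\Pi-1$, viewed as a continuous map $\mathcal C\to[0,\infty]$. It satisfies $\kappa\ge\|x\|^2$.

On a small complex neighborhood of the origin, the flow exists for all $t\ge0$ and decays exponentially and uniformly. The integral defining $U_\infty$ is therefore holomorphic there. The identity
$$U_\infty(x)=\int_0^T\kappa(\varphi_tx)\,dt+U_\infty(\varphi_Tx)$$
extends smoothness to $\Omega$ and gives $\mathcal LU_\infty=-\kappa$.

Choose $C$ with $\|p(x)\|\le C\|x\|$ on $\mathcal C$. Then $\|\varphi_tx\|\ge e^{-Ct}\|x\|$ on $\Omega$, so $U_\infty\ge\|x\|^2/(2C)$.

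Finally, suppose that points $x^{(k)}\in\Omega$ with $U_\infty(x^{(k)})\le L$ converge to $x$. By continuous dependence, the trajectory of $x$ stays in $\mathcal C$. Fatou's lemma gives $\int_0^\infty\kappa(\varphi_tx)\,dt\le L$. If the trajectory met $\partial\mathcal C$ at time $t_0$, then $\Pi(\varphi_tx)=O(|t-t_0|)$ and the integral would diverge. Finiteness of the integral also forces the trajectory to come arbitrarily close to the origin, and hence to converge to it. Thus $x\in\Omega$ and $U_\infty(x)\le L$. ∎

## Appendix B. Construction of the extensions

### B.1. Relations among monomials

Index the lifted variables by the nonzero $\alpha\in\mathcal A=\{0,\dots,D\}^n$, and put $w_0=1$. A *relation* is a polynomial $r(w)$ with $r(\Phi_D(x))\equiv0$.

**Lemma B.1.** *Every relation with only quadratic and cubic terms has the form $\sum_{\alpha\ne0}w_\alpha r_\alpha$, where the $r_\alpha$ are relations of degree at most two.*

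*Proof.* Write $\equiv$ for congruence modulo the space of such sums. A monomial of degree two or three is $w_\alpha w_\mu w_\nu$ with at most one zero index. Call $\sigma=\alpha+\mu+\nu$ its weight.

In a relation, the coefficients of each weight sum to zero. It therefore suffices to show that all these monomials of weight $\sigma$ are congruent. This is immediate for two of them that share a variable with nonzero index.

Suppose that $\sigma\in\mathcal A$. Fix $i$ with $\sigma_i>0$, and order the factors so that $\alpha_i>0$. Since $\mu+\nu\in\mathcal A\setminus\{0\}$,
$$w_\alpha w_\mu w_\nu\equiv w_\alpha w_{\mu+\nu}\equiv w_{e_i}w_{\alpha-e_i}w_{\mu+\nu}\equiv w_{e_i}w_{\sigma-e_i}.$$

Suppose that $\sigma\notin\mathcal A$. Then no triple in $\mathcal A^3$ with sum $\sigma$ has two zero entries. If two such triples differ in coordinate $i$, one entry of the first is too large in that coordinate and another is too small. Moving $e_i$ between these entries stays in $\mathcal A^3$ and brings the triples closer.

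It remains to treat one move, from $(\alpha+e_i,\mu,\nu)$ to $(\alpha,\mu+e_i,\nu)$. If $\nu\ne0$, the two monomials share $w_\nu$. If $\nu=0$, then $\alpha,\mu\ne0$, and each monomial shares a variable with $w_\alpha w_\mu w_{e_i}$. ∎

### B.2. Proof of Proposition 4.1

Write $\Phi=\Phi_D$. Every monomial $x^\sigma$ of total degree at least two with exponents at most $2D$ is a product of two entries of $\Phi$. Indeed, if $\sigma\in\mathcal A$, split off one variable. Otherwise, split off the factor with exponents $\min\{\sigma_i,D\}$.

Since $D\ge d$, this gives a field $F_0$ of degree at most two with $F_0(0)=0$ and $F_0(\Phi)=\mathcal L\Phi$. For $\alpha\in\mathcal A$ with $|\alpha|\ge2$, it also gives symmetric matrices $B_\alpha$ with $\mathcal Lx^\alpha=\Phi^\top B_\alpha\Phi$.

*The metric.* For each such $\alpha$, append $(\sqrt\xi\,x^\alpha,\,2\sqrt\xi\,B_\alpha)$ to the list of pairs $(u_j,T_j)$. For small $\xi$, (4.1) remains valid with $W$ replaced by the stated $V$.

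Write $u_j=\ell_j^\top\Phi$, and let $\Xi$ be the matrix with columns $\ell_j$. These columns now span $\mathbb R^N$. Hence $P=\Xi\Xi^\top\succ0$ and $V=\Phi^\top P\Phi$.

*The extension.* Put $c(w)=\sum_j(\ell_j^\top w)\,w^\top T_jw$. By (4.1),
$$-\|w\|^2+c(w)-2w^\top PF_0(w)$$
is a relation with only quadratic and cubic terms. By Lemma B.1 it equals $w^\top r(w)$, where $r$ is a vector of relations of degree at most two. Then $F=F_0+\frac12P^{-1}r$ satisfies $F(0)=0$, $F(\Phi)=\mathcal L\Phi$, and
$$2w^\top PF(w)=-\|w\|^2+c(w).$$
The quadratic terms give $A^\top P+PA=-I$, so $A$ is Hurwitz.

*The representation.* We show that some representation has blocks $G_i^*=\sum_j(\ell_j)_iT_j$. This follows from the description of the gauge image in [5, App. B]; for completeness, we give a direct formula.

Take any representation, with blocks $G_i$, and put $b_{ikl}=(G_i^*-G_i)_{kl}$. Both families represent $c$. Thus $b_{ikl}=b_{ilk}$ and $b_{ikl}+b_{kli}+b_{lik}=0$. The matrices
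$$(Y_i)_{kl}=\tfrac13(b_{ikl}-b_{lki})$$
therefore satisfy $\sum_iw_iY_iw=0$ and $Y_i+Y_i^\top=G_i^*-G_i$. Replace $H_i$ by $H_i+P^{-1}Y_i$.

Now $G=(\Xi\otimes I)T$, where $T$ is the vertical stack of the $T_j$. Since $\Xi^\top P^{-1}\Xi$ is an orthogonal projection,
$$J^\top J=T^\top(\Xi^\top P^{-1}\Xi\otimes I)T\preceq\sum_jT_j^2\prec\gamma^2I.\qquad∎$$

### B.3. Two auxiliary estimates

**Lemma B.2** (averaged factorizations). *Let $D\ge4$. If every monomial $x^\sigma$ of a polynomial $g$ satisfies $D/2\le\max_i\sigma_i\le3D/2$, then $g=\Phi_D^\top B\Phi_D$ for a symmetric $B$ with $\|B\|\le4\|g\|_1/D$.*

*Proof.* It suffices to treat $g=x^\sigma$. Let $\sigma_i$ be a largest exponent. Fix a splitting of each other exponent into two parts in $\{0,\dots,D\}$.

There are $m\ge D/2-1\ge D/4$ ways to write $\sigma_i$ as an ordered sum of two numbers in $\{1,\dots,D\}$. They give $m$ factorizations of $x^\sigma$ into entries of $\Phi_D$, with distinct first factors and distinct second factors. Their average is represented by $1/m$ times a partial permutation matrix. Take the symmetric part of this matrix. ∎

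The next lemma is a version of (LN) that preserves a zero at the origin.

**Lemma B.3.** *Let $f$ be a polynomial with $f(0)=0$ and $f\ge\delta\|x\|^2$ on $\mathcal C$, where $\delta>0$. For every $\varepsilon>0$, the polynomial $f+\varepsilon\|x\|^2\sum_ix_i^{2r}$ is SOS for all sufficiently large $r$.*

*Proof.* Taylor's formula gives $f=x^\top\Gamma_0(x)x$, with $\Gamma_0$ symmetric and polynomial and $\Gamma_0(0)\succeq\delta I$.

We use the compactness argument of Finsler's lemma. For $x\in\mathcal C$ and $\|y\|=1$, the nonnegative function $\|x\|^2-(x^\top y)^2$ vanishes only if $x=0$ or $y=\pm x/\|x\|$. In both cases $y^\top\Gamma_0(x)y\ge\delta$. Hence, for large $\tau$, there is $\omega>0$ such that
$$\Gamma=\Gamma_0+\tau(\|x\|^2I-xx^\top)\succ\omega I\quad\text{on }\mathcal C.$$
We still have $f=x^\top\Gamma x$.

Approximate $(\Gamma-\omega I)^{1/2}$ uniformly on $\mathcal C$ by a symmetric polynomial matrix $Y$, so closely that $\Delta=\Gamma-\omega I-Y^2$ satisfies $|\Delta_{jk}|\le\omega/(2n)$ there. Then
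$$f=\|Yx\|^2+\sum_{j,k,\pm}(x_j\pm x_k)^2g_{jk}^\pm,\qquad g_{jk}^\pm=\tfrac14\Big(\frac\omega n\pm\Delta_{jk}\Big),$$
because $\sum_{j,k,\pm}(x_j\pm x_k)^2=4n\|x\|^2$.

We may assume $\varepsilon\le\omega/2$, so that $g_{jk}^\pm-\varepsilon/(4n)\ge0$ on $\mathcal C$. By (LN), each $g_{jk}^\pm+\frac\varepsilon{4n}\sum_ix_i^{2r}$ is SOS for large $r$. Multiply by $(x_j\pm x_k)^2$ and sum. ∎

### B.4. Proof of Theorem 4.2

We choose three parameters in the order $\eta$, $\varepsilon$, $D$.

*Step 1: truncation.* Put $L=8/\gamma^2$. Choose a smooth function $\psi$ with $0\le\psi'\le1$, $\psi(s)=s$ for $s\le L$, and $\psi'(s)=0$ for $s\ge2L$. On $\Omega$, define
$$Z=\psi(U_\infty),\qquad h=\psi'(U_\infty)/\Pi.$$
Outside $\Omega$, put $Z=\psi(2L)$ and $h=0$. By Lemma 3.2, both functions are smooth on $\mathbb R^n$, and
$$\mathcal LZ+(1-\Pi)h=0.\tag{B.1}$$

The same lemma gives $\delta>0$ with $Z\ge6\delta\|x\|^2$ on $\mathcal C$. The function $\chi=1-\Pi h$ takes values in $[0,1]$ and is nonzero only where $Z\ge L$. Hence
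$$Z-\frac4{\gamma^2}\chi^2\ge\frac Z2\ge3\delta\|x\|^2\qquad\text{on }\mathcal C.\tag{B.2}$$

*Step 2: polynomial approximation.* As in [10], we approximate with errors that vanish at the origin. Choose polynomials $\hat Z,\hat h$ within $\eta$ of $Z,h$ in $C^4(\mathcal C)$, with the same Taylor polynomials of degree two at $0$. They exist because polynomials are dense in $C^4(\mathcal C)$ and the Taylor coefficients can be corrected afterward. Put
$$\hat\chi=1-\Pi\hat h,\qquad E=\mathcal L\hat Z+(1-\Pi)\hat h.$$

Then $\hat\chi(0)=0$. By (B.1), $E=O(\|x\|^3)$ at the origin and $\|E\|_{C^3(\mathcal C)}=O(\eta)$. Thus
$$E=\sum_{j,k}E_{jk}\,x_jx_k,\qquad E_{jk}(x)=\int_0^1(1-t)\,(\partial_j\partial_kE)(tx)\,dt,$$
where the $E_{jk}$ are polynomials bounded by $O(\eta)\|x\|$ on $\mathcal C$. Likewise, $|\hat Z-Z|$ and $|\hat\chi^2-\chi^2|$ are bounded by $O(\eta)\|x\|^2$ there.

By (B.2), we can fix $\eta\le1/3$ so that
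$$f:=\hat Z-\frac4{\gamma^2}\hat\chi^2-\frac{4n^2}{\gamma^2}\sum_{j,k}E_{jk}^2-\delta\|x\|^2\ge\delta\|x\|^2\qquad\text{on }\mathcal C.$$
Note that $f(0)=0$.

*Step 3: a sum of squares.* Put $m_{ij}=x_jx_i^{D-1}$. For nonempty $\mathcal I\subseteq\{1,\dots,n\}$, put $x_{\mathcal I}=\prod_{i\in\mathcal I}x_i$ and $m_{\mathcal I}=x_{\mathcal I}^D$. Define
$$W=\hat Z+2\varepsilon\sum_{i,j}m_{ij}^2+\varepsilon\sum_{\mathcal I}m_{\mathcal I}^2.$$
By the definition of $f$,
$$W=\Big(\frac{2\hat\chi}\gamma\Big)^2+\sum_{j,k}\Big(\frac{2nE_{jk}}\gamma\Big)^2+\varepsilon\sum_{i,j}m_{ij}^2+\varepsilon\sum_{\mathcal I}m_{\mathcal I}^2+\delta\|x\|^2+\Big(f+\varepsilon\sum_{i,j}m_{ij}^2\Big).\tag{B.3}$$

For large $D$, Lemma B.3 with $r=D-1$ shows that the last bracket is SOS. It has degree $2D$ and vanishes at $0$, so the polynomials being squared have degree at most $D$ and no constant term. Thus, for large $D$, (B.3) expresses $W$ as $\sum u_j^2$ in the form required by Proposition 4.1.

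*Step 4: the identity (4.1).* Summing geometric series gives
$$\Pi\|\Phi_D\|^2=\prod_i(1-x_i^{2D+2})-\Pi=1-\Pi+\sum_{\mathcal I}(-1)^{|\mathcal I|}x_{\mathcal I}^{2D+2}.$$
Since $1=\hat\chi+\Pi\hat h$, it follows that
$$\begin{aligned}\mathcal LW+\|\Phi_D\|^2={}&\hat\chi\,\|\Phi_D\|^2+\sum_{j,k}E_{jk}\,x_jx_k+\sum_{i,j}m_{ij}\cdot4\varepsilon\mathcal Lm_{ij}\\&+\sum_{\mathcal I}m_{\mathcal I}\big(2\varepsilon\mathcal Lm_{\mathcal I}+(-1)^{|\mathcal I|}\hat h\,x_{\mathcal I}^{D+2}\big).\end{aligned}$$

For large $D$, Lemma B.2 applies to $\mathcal Lm_{ij}$, $\mathcal Lm_{\mathcal I}$, and $\hat h\,x_{\mathcal I}^{D+2}$. The first two have coefficient norm at most $nD\max_i\|p_i\|_1$, and the third has coefficient norm $\|\hat h\|_1$. With $C_1=16n\max_i\|p_i\|_1$, the identity in (4.1) therefore holds with the following bounds.

| Polynomial $u$ in (B.3) | Bound on the norm of its matrix $T$ |
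|---|---|
| $2\hat\chi/\gamma$ | $\gamma/2$ |
| $2nE_{jk}/\gamma$ | $\gamma/(2n)$ |
| $\sqrt\varepsilon\,m_{ij}$ | $C_1\sqrt\varepsilon$ |
| $\sqrt\varepsilon\,m_{\mathcal I}$ | $C_1\sqrt\varepsilon+4\lVert\hat h\rVert_1/(D\sqrt\varepsilon)$ |
| all others | $0$ |

The first two rows contribute at most $\gamma^2/2$ to $\sum\|T_j\|^2$. The next two contain fewer than $n^2+2^n$ terms. Fix $\varepsilon$ with
$$4(n^2+2^n)C_1^2\varepsilon<\gamma^2/2,\qquad(2n^2+2^n)\varepsilon\le1/3.$$
For all large $D$, each bound in those two rows is at most $2C_1\sqrt\varepsilon$, so $\sum\|T_j\|^2<\gamma^2$.

On $K$ we have $Z\le U_\infty$, and hence $W\le U_\infty+2/3$. Proposition 4.1, with $\xi$ small, completes the proof. ∎

## Appendix C. Proofs of the obstructions

### C.1. Proof of Theorem 5.2

Fix $r>1$. Let $F$ be any dissipative extension on a lift of order $D\ge d$. Then $v=\beta^2V$ has degree at most $2nD$.

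*Step 1: a lower bound on $\beta$.* Choose $z'\in(y,z)$ so close to $z$ that (B), applied on the line through $y$ and $z$, gives
$$|g(z)|\le r^{q/(4n)}\max_{[y,z']}|g|$$
for every $q$ and every polynomial $g$ of degree at most $q$. Put $L_0=\max_{[y,z']}U_\infty$. This number is positive, finite, and independent of $D$ and $F$.

If $2\beta^2L_0<1$, then (3.1) gives $v\le2\beta^2L_0$ on $[y,z']$. Since $z\notin\mathcal R$, we obtain $1\le v(z)\le2\beta^2L_0r^{D/2}$. Whether or not $2\beta^2L_0<1$, it follows that
$$\beta^2\ge\frac{r^{-D/2}}{2L_0}.$$

*Step 2: trajectories with peak at least $r$.* For $j\ge0$, let
$$X_j=\{x\in S(F):2^jr\le\operatorname{pk}(x)<2^{j+1}r\}.$$
The cost decreases along trajectories. Applying Lemma 3.4 at the point where the peak is attained therefore gives $U\ge2^jr^D/(8\Lambda D)$ on $X_j$. By (3.2) with $B=2^{j+1}r\,\mathcal C$,
$$\sum_{j\ge0}\operatorname{vol}X_j\le\sum_{j\ge0}4n(2^{j+2}r)^n\exp\Big(-\frac{2^jr^{D/2}}{64n\Lambda L_0D^2}\Big).$$
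The right side is independent of $F$ and tends to zero as $D\to\infty$. Hence
$$\limsup_{D\to\infty}\,\sup_F\operatorname{vol}(S(F)\setminus\Omega)\le\operatorname{vol}\{x\in\mathcal R:1\le\operatorname{pk}(x)<r\}.$$

*Step 3: trajectories with peak one.* As $r\downarrow1$, the bounded sets on the right decrease to $\{\operatorname{pk}=1\}$. We show that this set is null.

A point of this set that is not on $\partial\mathcal C$ has a trajectory tangent, at a positive time, to one of the hyperplanes $\mathcal H=\{x_i=\pm1\}$. The point of tangency lies in $\mathcal N=\{x\in\mathcal H:p_i(x)=0\}$.

If $\mathcal N=\mathcal H$, the hyperplane is invariant and does not meet $\mathcal R$. Otherwise $\mathcal N$ is null in $\mathcal H$. The map $(t,x)\mapsto\varphi_{-t}(x)$ is smooth on an open subset of the $n$-dimensional space $\mathbb R\times\mathcal H$, so it sends the part of $\mathbb R\times\mathcal N$ in its domain to a null set.

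This proves the first assertion, and with it $\limsup\mathcal V_D\le\operatorname{vol}\Omega$. Theorem 4.2 gives $\liminf\mathcal V_D^J\ge\operatorname{vol}K$ for every compact $K\subset\Omega$. Since $\mathcal V_D^J\le\mathcal V_D$, both limits equal $\operatorname{vol}\Omega$. ∎

### C.2. Proof of Theorem 5.3

Let $M\ge2$ and $R\ge1$. Suppose that a dissipative extension of $p_M$, on any monomial lift, has $\{te_1:|t|\le R\}\subset S(F)$. Let $x_1^D$ be the highest power of $x_1$ among the entries of the lift. We show that
$$D\ge\frac M{22},\qquad R^{2D-1-d}\le C_2M^2D^3e^{C_2D/M},\tag{C.1}$$
where $d=\deg p$ and $C_2\ge1$ depends only on $p$.

Define
$$u(\zeta)=\beta P^{1/2}\Phi(\zeta e_1).$$
This vector polynomial has degree at most $D$ and vanishes at $0$. For real $t$, it satisfies $\|u(t)\|^2=v(te_1)$.

*Step 1: the complex equilibrium.* For $w\in\mathbb C^N$, put $w_\theta=\operatorname{Re}(e^{\mathrm i\theta}w)$. The coefficient of $e^{3\mathrm i\theta}$ in $c(w_\theta)$ is $c(w)/8$. Moreover, $\|P^{1/2}w_\theta\|\le\|P^{1/2}w\|$, and the mean of $\|w_\theta\|^2$ over $\theta$ is $\|w\|^2/2$. The definition of $\beta$ thus gives
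$$|c(w)|\le4\beta\|P^{1/2}w\|\,\|w\|^2.\tag{C.2}$$

The field $p_M$ vanishes at $(\mathrm i/M)e_1$. Let $w$ be the lift of this point. The identity (2.1) holds over $\mathbb C$, so $c(w)=w^\top w$.

The nonzero entries of $w$ are $\mathrm i/M$ and distinct higher powers of $\mathrm i/M$. Since $\sum_{k\ge1}M^{-2k}\le1/3$,
$$|w^\top w|\ge\frac2{3M^2},\qquad\|w\|^2\le\frac4{3M^2}.$$
Substitution in (C.2) gives
$$\|u(\mathrm i/M)\|\ge1/8.\tag{C.3}$$

*Step 2: a lower bound on $D$.* We have $\|u\|\le1$ on $[-1,1]$, so (B) gives $\|u(\zeta)\|\le e$ for $|\zeta|\le1/D$. If $D\le M$, the Schwarz lemma gives $\|u(\mathrm i/M)\|\le eD/M$. By (C.3), $D\ge M/(8e)>M/22$. If $D>M$, this bound is trivial.

*Step 3: a lower bound on $\beta$.* Choose $r_0\in(0,1)$ and $\omega>0$ such that the flow of $p$ satisfies $\|\varphi_tx\|\le\frac12e^{-\omega t}$ whenever $\|x\|\le r_0$. For $\|x\|\le1/2$, every lift satisfies
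$$\|\Phi(x)\|^2\le\sum_{k\ge1}\|x\|^{2k}\le\tfrac43\|x\|^2.$$
The field $p_M$ traverses the same orbits at least as fast as $p$. Its cost is therefore at most $1/(6\omega)$ for $\|x\|\le r_0$.

By (3.1), $\|u\|^2\le\beta^2/(3\omega)$ on $[-r_0,r_0]$. Applying (B) on this interval and using (C.3), we obtain
$$\beta^2\ge\frac{3\omega}{64}\,e^{-2D/(r_0M)}.\tag{C.4}$$

*Step 4: an upper bound on $\beta$.* The field $p_M$ has degree $d+2$, and its constant $\Lambda_M$ in Lemma 3.4 is $O(M^2)$. On the segment
$$X=\{te_1:R(1-\tfrac1{2D})\le t\le R\},$$
we have $t\ge1/2$, $t^{2D}\ge R^{2D}/4$, and $t^{-1-d}\ge R^{-1-d}$. Lemma 3.4 thus gives $U\ge R^{2D-1-d}/(32\Lambda_MD)$ on $X$.

Apply (3.2) with $k=1$, $q=2D$, and $B=[0,Re_1]$. The result is
$$\beta^2R^{2D-1-d}\le128\Lambda_MD^2\log(8D).$$
Together with (C.4), this proves (C.1).

If $M\ge22(d+1)$, then $2D-1-d\ge D$. Taking logarithms in (C.1) and using $D\ge M/22$ gives
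$$\log R\le\frac{C_2}M+\frac{\log(C_2M^2D^3)}D=O\Big(\frac{\log M}M\Big).$$
The implied constant depends only on $p$, which proves the theorem. ∎

### C.3. Proof of Proposition 6.1

*Upper bound.* Apply (C.1) with $p(x)=-x$ and $d=1$. A cubic needs an auxiliary variable, so $D\ge2$ and $2D-2\ge D$. Taking $D$-th roots bounds $R(p_M)$ by an absolute constant for all $M\ge2$. Together with Theorem 5.3, this gives the stated upper bound.

*Lower bound.* Fix $M\ge2$ and put
$$\theta=\frac1{2M}+\sqrt{1+\frac1{4M^2}}.$$
Let $k$ be odd and $D=2k+1$. Let $\tau(x)$ be the Chebyshev polynomial of degree $k$ evaluated at $x/2$. With $\langle x\rangle=\max\{1,|x|\}$, the standard formulas give
$$|\tau(x)|\le k|x|\langle x\rangle^{k-1}\quad(x\in\mathbb R),\qquad\tau(\pm\mathrm i/M)^2=-\tfrac14(\theta^k-\theta^{-k})^2.$$

Put $g(x)=\sum_{j=0}^{2k}x^{2j}$, so that $\|\Phi_D\|^2=x^2g$ and $0<g(\mathrm i/M)\le1$. For
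$$\lambda=\frac{4g(\mathrm i/M)}{(\theta^k-\theta^{-k})^2}>0,$$
the polynomial $g+\lambda\tau^2$ vanishes at $\pm\mathrm i/M$. Hence
$$W(x)=\int_0^x\frac{t\,\big(g(t)+\lambda\tau(t)^2\big)}{1+M^2t^2}\,dt$$
is an even polynomial of degree $4k$, and
$$\mathcal LW+\|\Phi_D\|^2=-\lambda\tau^2x^2.$$

Put $b=1/(12(1+M^2))$. Keeping only the first and last terms of $g$ gives, for all real $x$,
$$W\ge\frac{x^2/2+x^{4k+2}/(4k+2)}{1+M^2x^2}\ge\frac{2b}k\,x^2\langle x\rangle^{4k-2}\ge bk^{-5}(\tau^4+x^2).$$
Thus $W-bk^{-5}(\tau^4+x^2)$ is a nonnegative univariate polynomial vanishing at $0$. It is therefore a sum of squares of polynomials of degree at most $2k$ without constant term.

Apply Proposition 4.1 to this decomposition of $W$, taking
$$u_1=\sqrt b\,k^{-5/2}\tau^2,\qquad T_1=-\lambda b^{-1/2}k^{5/2}e_1e_1^\top,$$
and all other matrices zero. We obtain $\|J\|^2=O(k^5\theta^{-4k})$ as $k\to\infty$.

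For fixed $R\in[1,\theta)$ and sufficiently small $\xi$, we also have $V=O(k^2R^{4k})$ on $[-R,R]$. Hence $\|J\|^2V\to0$ uniformly on this interval, and $[-R,R]\subset S_J$ for large odd $k$. Since $\theta>1+1/(2M)$, the lower bound follows. ∎
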